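# A SHORT PROOF OF THE BICONTINUITY OF THE YOUNG-FENCHEL TRANSFORM

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Beer proved that, for a reflexive Banach space $X$, conjugation is a homeomorphism between the proper lower semicontinuous convex functions on $X$ and those on $X^*$, when both carry the Mosco topology. We give a short proof of this theorem in full generality. Its harder half is reduced to the Hahn-Banach theorem for a cone, followed by a single inequality.

## 1. Introduction

For a real Banach space $X$, write $\Gamma(X)$ for the set of lower semicontinuous convex functions $f\colon X\to(-\infty,\infty]$ that are not identically $\infty$. The *Young-Fenchel transform* sends $f\in\Gamma(X)$ to its conjugate

$$f^*(y)=\sup_{x\in X}\,[\langle y,x\rangle-f(x)]\qquad(y\in X^*).$$

Extending finite-dimensional work of Wijsman [**13**], Mosco [**11**] showed that for reflexive $X$ the transform preserves what is now called Mosco convergence of sequences. Beer [**2**] found a topology that induces this convergence. It is defined in terms of the epigraphs $\operatorname{epi} f=\{(x,\alpha)\in X\times R: f(x)\le\alpha\}$.

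DEFINITION. The *Mosco topology* $\tau_M$ on $\Gamma(X)$ has as a subbase the "hit" sets and the "miss" sets

$$V^-=\{f:\operatorname{epi} f\cap V\neq\varnothing\},\qquad (K^C)^+=\{f:\operatorname{epi} f\cap K=\varnothing\},$$

where $V\subset X\times R$ is norm open and $K\subset X\times R$ is weakly compact.

The main theorem of [**3**] says that the transform is a $\tau_M$-homeomorphism whenever $X$ is reflexive. For nonseparable $X$ this goes beyond Mosco's theorem, since $\tau_M$ is then not first countable. Reflexivity cannot be omitted [**7**].

The difficulty is to force $\operatorname{epi} g$ to pass near a given point by imposing finitely many hit and miss conditions on $\operatorname{epi} g^*$. Beer chooses an approximate subgradient and uses it to place a wide disc just below $\operatorname{epi} g^*$. He separates these two sets in $X^*\times R$ and identifies the hyperplane, by reflexivity, with a point of $X\times R$. He then locates this point by contradiction, testing the hyperplane along a norming direction.

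We keep the idea of one disc and one hit condition, but we separate in $X\times R$. If $\operatorname{epi} g^*$ misses a wide disc, then $\operatorname{epi} g$ enters a thin cone hanging from the given point. An affine minorant of $g$ cuts off all but a narrow tip of that cone, so *every* point of entry is horizontally close to the vertex. No approximate subgradient, norming direction or test point is needed, and the disc need not be close to the epigraph. The easier half of the theorem is proved by Beer's covering argument, with the continuity of evaluation replacing his preparatory lemmas.

The other approaches known to us first establish a substantial intermediate result. This is either a second description of the convergence, through Moreau-Yosida approximation [**1**] or the Joly and slice topologies [**10**, **4**, **5**], or a duality formula for upper and lower epi-limits (see [**11**, **12**] and [**9**, Theorem 5.5]). We use none of these. Our only lemma is a special case of the classical sandwich theorem. It also underlies the duality theory of Lipschitz regularization, which is applied to the convergence of convex functions in [**6**]. Thus the tools are old, and the contribution is the short route from them to the theorem. We have made a step-by-step comparison only with [**3**], and related sandwich arguments may occur in [**6**] or [**12**].

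## 2. Preliminaries and notation

We regard a point $(y,\delta)$ of $X^*\times R$ as the continuous affine function $a(x)=\langle y,x\rangle-\delta$, and we write $a'=y$ for its slope. The definition of the conjugate then reads

$$\operatorname{epi} f^*=\{a: a\le f\}.$$

We use the following textbook facts, all found in [**8**, Chapters 1–3].

(A) Two disjoint nonempty convex subsets of a normed space, one of them open, can be separated by a closed hyperplane.

(B) Each $f\in\Gamma(X)$ is the pointwise supremum of its continuous affine minorants, and $f^*\in\Gamma(X^*)$. Hence, for reflexive $X$, conjugation is a bijection of $\Gamma(X)$ onto $\Gamma(X^*)$ whose inverse is again conjugation.

(C) Weakly compact sets are norm bounded. Closed balls of $X^*$ are weak\* compact, and so are weakly compact when $X$ is reflexive.

LEMMA 2.1. *Let $X$ be a Banach space, and let $g\in\Gamma(X)$, $x_0\in X$, $\beta\in R$ and $r>0$. If $g(x)\ge\beta-r\|x-x_0\|$ for all $x$, then there is a continuous affine $a\le g$ with $a(x_0)=\beta$ and $\|a'\|\le r$.*

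PROOF. By (A), a closed hyperplane separates $\operatorname{epi} g$ from the open convex cone $\{(x,\alpha):\alpha<\beta-r\|x-x_0\|\}$. The cone contains a downward ray over every point of $X$, so the hyperplane is not vertical and the cone lies below it. The hyperplane is therefore the graph of a continuous affine $b$ with

$$\beta-r\|x-x_0\|\le b(x)\le g(x)\qquad(x\in X).$$

The first inequality gives $b(x_0)\ge\beta$ and, on letting $x$ tend to infinity along rays from $x_0$, also $\|b'\|\le r$. Take $a=b-(b(x_0)-\beta)$. □

## 3. Results

THEOREM 3.1 (Beer). *For every reflexive Banach space $X$, conjugation maps $\langle\Gamma(X),\tau_M\rangle$ homeomorphically onto $\langle\Gamma(X^*),\tau_M\rangle$.*

PROOF. We prove that $f^*\mapsto f$ is continuous. By (B), the same statement for the reflexive space $X^*$ is the continuity of $f\mapsto f^*$. Fix $f\in\Gamma(X)$ and a subbasic neighborhood of $f$.

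*Miss sets.* Let $f\in(K^C)^+$, and give $K$ its weak topology and $X^*\times R$ its norm topology. Since $K$ is bounded, the function $(a,(x,\alpha))\mapsto a(x)-\alpha$ is jointly continuous on $(X^*\times R)\times K$. For each $k\in K$, it is positive at $(a,k)$ for some $a\le f$, by (B). It is then positive on an open neighborhood $U_k\times W_k$ of $(a,k)$. Choose a finite $F\subset K$ such that the sets $W_k$, $k\in F$, cover $K$. Then $\bigcap_{k\in F}U_k^-$ is a neighborhood of $f^*$. If $g^*$ belongs to it, each point of $K$ lies strictly below an affine minorant of $g$, so $g\in(K^C)^+$.

*Hit sets.* Let $f\in V^-$. As $V$ is open, there are $x_0\in X$, $\beta>f(x_0)$ and $\varepsilon>0$ such that $(x,\beta)\in V$ whenever $\|x-x_0\|<\varepsilon$. For $r>0$, define subsets of $X^*\times R$ by

$$D=\{a: a(x_0)=\beta,\ \|a'\|\le r\},\qquad T=\{a: 0<\beta-a(x_0)<\varepsilon(r-\|a'\|)\}.$$

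The set $T$ is norm open. The disc $D$ is weakly compact by (C), being the image of a closed ball under $y\mapsto(y,\langle y,x_0\rangle-\beta)$. Every $a\le f$ satisfies $a(x_0)<\beta$. Hence the nonempty set $\operatorname{epi} f^*$ misses $D$, and it hits $T$ once $r$ is large enough. Fix such an $r$, so that $(D^C)^+\cap T^-$ is a neighborhood of $f^*$.

Let $g^*$ lie in this neighborhood, and choose $a\in T$ with $a\le g$. Since $g$ has no minorant in $D$, Lemma 2.1 yields a point $x$ with $g(x)<\beta-r\|x-x_0\|$. But $g(x)\ge a(x)\ge a(x_0)-\|a'\|\,\|x-x_0\|$, and so

$$(r-\|a'\|)\,\|x-x_0\|<\beta-a(x_0)<\varepsilon\,(r-\|a'\|).$$

As $r-\|a'\|>0$ on $T$, we get $\|x-x_0\|<\varepsilon$. Also $g(x)<\beta$, so $(x,\beta)\in V\cap\operatorname{epi} g$ and $g\in V^-$. □

In proving the continuity of $f^*\mapsto f$, we used reflexivity only to make $D$ weakly compact. Since $D$ is always weak\* compact, the same proof gives the following statement.

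COROLLARY 3.2. *Let $X$ be any Banach space. Give $\{f^*: f\in\Gamma(X)\}$ the topology generated by the sets $U^-$ and $(L^C)^+$, where $U\subset X^*\times R$ is norm open and $L\subset X^*\times R$ is weak\* compact. Then $f^*\mapsto f$ is continuous into $\langle\Gamma(X),\tau_M\rangle$.*

We end by noting that both kinds of condition in the neighborhood $(D^C)^+\cap T^-$ are needed, even for $X=R$. Take $f\equiv0$ and $V=(-1,1)\times(-\infty,1)$, so that $f\in V^-$. For $g\equiv1$ we have $\operatorname{epi} g^*\supset\operatorname{epi} f^*$, so $g^*$ lies in every hit set containing $f^*$, yet $g\notin V^-$. For $g_n(x)=nx+n^2$, the sets $\operatorname{epi} g_n^*=\{n\}\times[-n^2,\infty)$ eventually miss each compact set, yet $g_n\notin V^-$ for $n\ge2$.

## REFERENCES

1. H. Attouch, *Variational convergence for functions and operators*, Pitman, Boston, 1984.
2. G. Beer, *On Mosco convergence of convex sets*, Bull. Austral. Math. Soc. **38** (1988), 239–253.
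3. ——, *On the Young-Fenchel transform for convex functions*, Proc. Amer. Math. Soc. **104** (1988), 1115–1123.
4. ——, *The slice topology: a viable alternative to Mosco convergence in nonreflexive spaces*, Nonlinear Anal. **19** (1992), 271–290.
5. ——, *Topologies on closed and closed convex sets*, Kluwer, Dordrecht, 1993.
6. ——, *Lipschitz regularization and the convergence of convex functions*, Numer. Funct. Anal. Optim. **15** (1994), 31–46.
7. G. Beer and J. M. Borwein, *Mosco convergence and reflexivity*, Proc. Amer. Math. Soc. **109** (1990), 427–436.
8. H. Brezis, *Functional analysis, Sobolev spaces and partial differential equations*, Springer, New York, 2011.
9. R. Correa, P. Pérez-Aros and J. P. Santander, *Duality for the $\Gamma$-convergence of convex functions*, preprint, 2025, arXiv:2509.21863.
10. J.-L. Joly, *Une famille de topologies sur l'ensemble des fonctions convexes pour lesquelles la polarité est bicontinue*, J. Math. Pures Appl. **52** (1973), 421–441.
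11. U. Mosco, *On the continuity of the Young-Fenchel transform*, J. Math. Anal. Appl. **35** (1971), 518–535.
12. J.-P. Penot and C. Zălinescu, *Continuity of the Legendre-Fenchel transform for some variational convergences*, Optimization **53** (2004), 549–562.
13. R. Wijsman, *Convergence of sequences of convex sets, cones, and functions*. II, Trans. Amer. Math. Soc. **123** (1966), 32–45.
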